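\documentclass{article}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{hyp}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A short proof of convergence for backpropagation with momentum on networks with skip connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Agarwal, Klobusicky,
and Schonfeld that backpropagation with adaptive momentum converges on
networks whose connections form a directed acyclic graph (DAG). The proof
rests on an identity: the momentum update is exactly a gradient step in which
each weight uses one of three learning rates. A single application of
Taylor's theorem then replaces all estimates on hidden layers. The hypotheses
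are unchanged, and the range of learning rates no longer shrinks to zero as
the momentum parameter approaches its upper limit.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many neural networks pass information along edges that bypass one or more
layers. Familiar examples of such skip connections appear in ResNets
\cite{he} and DenseNets \cite{huang}, and the general setting for them is a
network on a directed acyclic graph (DAG). These networks are commonly
trained by adding to each gradient step a multiple of the previous step,
called momentum. Since the previous step may point uphill, convergence of the
resulting iteration requires an argument.

Zhang, Wu, and Zheng \cite{zhang} gave one for networks without hidden
layers, using a momentum coefficient that adapts to the size of the gradient.
Wu et al.\ \cite{wu} treated one hidden layer, under a boundedness assumption
on weights. Agarwal, Klobusicky, and Schonfeld \cite{aks} then proved
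convergence for every DAG. Their proof derives two recurrences over the
layers, one for the increments of node outputs and one, through tensor
identities, for their linearizations. It compares the two, bounds the
remainders by a further induction, and quotes a lemma on sequences to obtain
convergence of weights.

The shortest alternative that we know how to assemble from the literature
regards momentum as a relative error in the gradient. It combines a
smoothness bound for the error function, a descent lemma for perturbed
gradients such as that of Ajalloeian and Stich \cite{as} (see also
\cite{bertsekas,kmt}), and Ostrowski's theorem that a bounded sequence with
vanishing increments has a connected set of limit points \cite{ostrowski}.
Recent work on deep networks concerns other iterations. Ibragimov and Jentzen
\cite{ij} cover many momentum methods for analytic activations and decaying
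learning rates, while Mu and Klabjan \cite{mk} allow unbounded weights for
sequential networks without momentum.

Our observation is that there is no perturbation to estimate. For each
weight, the momentum term of \cite{aks} is $0$ or $\pm\tau$ times the current
partial derivative, where $\tau$ is the momentum parameter. Its only effect
is to change the learning rate $\eta$ of that weight to $\eta\pm\tau$. The
argument for plain gradient descent therefore applies directly, and the
architecture is used only to see that the error has bounded second
derivatives. Convergence of weights is also proved one weight at a time,
which avoids the connectedness theorem. The whole proof, given in Sections
\ref{sec:est} and \ref{sec:conv}, uses nothing beyond the chain rule,
Taylor's theorem in one variable, and the Bolzano--Weierstrass theorem.

Apart from this reduction, which we have not seen applied to the iteration of
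\cite{aks}, the ingredients are classical. Lemma \ref{lem:taylor} is
folklore, and the descent argument is the usual one for diagonally scaled
gradient methods \cite{bertsekas}. The last step is the elementary
one-dimensional case of Ostrowski's theorem (see \cite{ps}). Learning rates
driven by agreement of signs appear in Jacobs \cite{jacobs}, and the
rewritten update has the same form as the AddSign rule of Bello et al.\
\cite{bello}.

\section{Architecture and training for a network with skip connections}
\label{sec:arch}

We first recall the network and the iteration of \cite{aks}, and then state
the convergence theorem.

\subsection{DAG architecture and the momentum update}

Arrange the nodes of a finite DAG in layers $0,\dots,L$ of sizes
$l_0,\dots,l_L$, so that every edge leads to a later layer. For $i<j$, the
$l_i\times l_j$ matrix $v_{(i,j)}$ holds the weights of edges from layer $i$
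to layer $j$, with entries fixed at zero where there is no edge. An
activation function $g:\mathbb R\to\mathbb R$ acts on vectors entrywise. An
input $x\in\mathbb R^{l_0}$ determines node inputs $S_j$ and node outputs
$H_j$ by
\begin{equation}\label{eq:forward}
H_0=x,\qquad S_j=\sum_{i<j}H_iv_{(i,j)},\qquad H_j=g(S_j),
\qquad 1\le j\le L.
\end{equation}
List the weights of all edges as one vector $v=(v_1,\dots,v_N)$. Given inputs
$x^1,\dots,x^J$ and targets $d^1,\dots,d^J\in\mathbb R^{l_L}$, write $y^p(v)$
for the value of $H_L$ when $x=x^p$. The error is
\begin{equation}\label{eq:error}
E(v)=\frac12\sum_{p=1}^J\|d^p-y^p(v)\|^2,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.

For a sequence of weights $v^k$, put $E^k=E(v^k)$ and $q^k=\nabla E(v^k)$,
and let $\Delta X^k=X^k-X^{k-1}$. Starting from arbitrary $v^0$ and $v^1$,
backpropagation with adaptive momentum sets, for $k\ge1$ and $a=1,\dots,N$,
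\begin{equation}\label{eq:update}
\Delta v_a^{k+1}=\tau_a^k\,\Delta v_a^k-\eta\,q_a^k,
\qquad
\tau_a^k=
\begin{cases}
\tau|q_a^k|/|\Delta v_a^k| & \text{if }\Delta v_a^k\ne0,\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
These are equations (2.7) and (2.8) of \cite{aks}, with a single index for
each edge.

\subsection{Convergence of the iteration}

The hypotheses are those of \cite{aks}.

\begin{hyp}\label{hyp}
\leavevmode
\begin{enumerate}
\item The activation $g$ is twice differentiable, and $g$, $g'$, $g''$ are
bounded.
\item There is an $M>0$ with $|v_a^k|\le M$ for all $a$ and all $k\ge1$.
\item The error $E$ has finitely many stationary points.
\end{enumerate}
\end{hyp}

\begin{theorem}\label{thm:main}
Suppose parts (1) and (2) of Assumption \ref{hyp} hold. There is a constant
$C>0$, depending only on the graph, the data, $g$, and $M$, such that if
$s\in[0,1)$, $\tau=s\eta$, and
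\begin{equation}\label{eq:rate}
0<\eta<\frac1{C(1+s)},
\end{equation}
then $(E^k)_{k\ge1}$ is nonincreasing and converges to a limit $E^*$, and
$q^k\to0$. If part (3) also holds, then $v^k$ converges to a point $v^*$ with
$\nabla E(v^*)=0$ and $E(v^*)=E^*$.
\end{theorem}

\begin{remark}
The main theorem of \cite{aks} is stated for $\eta<(1-s)/(C(s^2+1))$. This
condition implies the upper bound in \eqref{eq:rate}, because
$(1-s)(1+s)\le s^2+1$. Theorem \ref{thm:main} therefore contains that result,
for any number of inputs and any output dimension.
\end{remark}

\section{Proof of Convergence}\label{sec:proof}

\subsection{Notation and conventions}

Let $\Omega=[-M,M]^N$, write $\partial_a$ for $\partial/\partial v_a$, and
set $\sgn0=0$. A function is twice differentiable if it and its first partial
derivatives are differentiable. Continuity of second derivatives is never
needed.

\subsection{An estimate on error increments}\label{sec:est}

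The following lemma is all that we need to know about the network.

\begin{lemma}\label{lem:taylor}
Under part (1) of Assumption \ref{hyp}, $\nabla E$ is continuous, and there
is a $C>0$, depending only on the graph, the data, $g$, and $M$, such that
\begin{equation}\label{eq:taylor}
E(v+h)-E(v)\le\nabla E(v)\cdot h+C\|h\|^2
\qquad\text{whenever } v,\,v+h\in\Omega.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the class of twice differentiable functions on
$\mathbb R^N$ that are bounded on $\Omega$ together with their first and
second partial derivatives. It contains the constants and the coordinates
$v_a$, and it is closed under sums and products. It is also closed under
$f\mapsto g(f)$, since
\begin{equation}\label{eq:chain}
\partial_a[g(f)]=g'(f)\,\partial_af,\qquad
\partial_b\partial_a[g(f)]
=g''(f)\,\partial_bf\,\partial_af+g'(f)\,\partial_b\partial_af.
\end{equation}
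Equations \eqref{eq:forward} and \eqref{eq:error} build $E$ from constants
and coordinates by finitely many of these operations, so $E\in\mathcal A$.
Choose $C>0$ so that the Hessian of $E$ has operator norm at most $2C$ on
$\Omega$. As $\Omega$ is convex, Taylor's theorem with Lagrange remainder for
$t\mapsto E(v+th)$ on $[0,1]$ gives \eqref{eq:taylor}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:conv}

\begin{proof}
Take $C$ from Lemma \ref{lem:taylor}. There are three steps.

\textit{(1) (Momentum as a learning rate).}
The momentum term in \eqref{eq:update} equals
$\tau|q_a^k|\sgn(\Delta v_a^k)$, which is
$\tau\sgn(q_a^k\Delta v_a^k)\,q_a^k$. Hence
\begin{equation}\label{eq:identity}
\Delta v_a^{k+1}=-\eta_a^k\,q_a^k,
\qquad
\eta_a^k=\eta-\tau\sgn(q_a^k\Delta v_a^k)\in\{\eta-\tau,\ \eta,\ \eta+\tau\}.
\end{equation}
All three rates are positive, since $s<1$.

\textit{(2) (Convergence of error and gradients).}
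Substituting $q_a^k=-\Delta v_a^{k+1}/\eta_a^k$ in \eqref{eq:taylor} gives
\begin{equation}\label{eq:descent}
\Delta E^{k+1}
\le-\sum_{a=1}^N\Big(\frac1{\eta_a^k}-C\Big)(\Delta v_a^{k+1})^2
\le-\Big(\frac1{\eta+\tau}-C\Big)\|\Delta v^{k+1}\|^2.
\end{equation}
By \eqref{eq:rate}, $1/(\eta+\tau)>C$. The nonnegative sequence $E^k$ is thus
nonincreasing, and has a limit $E^*$. In particular $\Delta E^k\to0$, so
$\Delta v^k\to0$ by \eqref{eq:descent}, and then $q^k\to0$ by
\eqref{eq:identity}.

\textit{(3) (Convergence of weights).}
Assume that $E$ has finitely many stationary points, and suppose some weight
$v_a^k$ does not converge. Choose a number $c$ strictly between its lower and
upper limits that is not the $a$th coordinate of any stationary point. Then
$v_a^k\le c<v_a^{k+1}$ for infinitely many $k$. Along a subsequence of these
$k$, the bounded vectors $v^k$ converge to a point $z$. We have $z_a=c$
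because $\Delta v^k\to0$, and $\nabla E(z)=0$ because $q^k\to0$. This
contradicts the choice of $c$. Hence $v^k$ converges to some $v^*$, and
continuity gives $\nabla E(v^*)=0$ and $E(v^*)=E^*$.
\end{proof}

\subsection{Variants of the theorem}

The proof is now complete. We record three nearby statements that follow from
the same argument.

\begin{remark}[Momentum normalized by blocks]
One may partition the weights into blocks, for instance by node or by matrix
$v_{(i,j)}$, and replace the absolute values in \eqref{eq:update} with
Euclidean norms over the block containing $a$, taking $\tau_a^k=0$ when the
denominator vanishes. Theorem \ref{thm:main} holds unchanged. Indeed, with
$q=q^k$ and $h=\Delta v^{k+1}$, we now have $h=r-\eta q$ with
$\|r\|\le\tau\|q\|$. Thus $\|h\|\ge(\eta-\tau)\|q\|$, and
\begin{align*}
\|h\|^2+(\eta+\tau)\,q\cdot h
&=\|r\|^2-(\eta-\tau)\,r\cdot q-\eta\tau\|q\|^2\\
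&\le\big(\tau^2+(\eta-\tau)\tau-\eta\tau\big)\|q\|^2=0.
\end{align*}
With \eqref{eq:taylor}, this gives the final bound in \eqref{eq:descent}.
Hence $\Delta v^k\to0$, the lower bound on $\|h\|$ gives $q^k\to0$, and step
(3) applies as written.
\end{remark}

\begin{remark}[The endpoint $s=1$]
For the update \eqref{eq:update}, Theorem \ref{thm:main} also holds when
$\tau=\eta$. The rates in \eqref{eq:identity} are then $0$, $\eta$, and
$2\eta$. In each case
$q_a^k\Delta v_a^{k+1}\le-(\Delta v_a^{k+1})^2/(2\eta)$, so the final bound
in \eqref{eq:descent} holds and $\Delta v^k\to0$. If $\eta_a^k=0$, then
$\Delta v_a^{k+1}=0$ and $\eta_a^{k+1}=\eta$. It follows that
$\min(|q_a^k|,|q_a^{k+1}|)\to0$. Uniform continuity of $\nabla E$ on $\Omega$
gives $\Delta q^k\to0$, so $q^k\to0$, and step (3) applies. The relative
error bound $\|r\|\le\tau\|q\|$ alone cannot give this case, since for
$\tau=\eta$ it allows every step to be zero.
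\end{remark}

\begin{remark}[Unbounded input weights]
The conclusions $E^k\to E^*$ and $q^k\to0$ need no bound on the weights
leaving layer $0$. Let $\Omega$ instead be the convex set on which all other
weights lie in $[-M,M]$. By induction on $j$, each entry of $S_j$ is a linear
function plus a member of $\mathcal A$. Its first and second derivatives are
then bounded on $\Omega$, so \eqref{eq:chain} and the boundedness of $g$,
$g'$, $g''$ put each entry of $H_j$ in $\mathcal A$. Lemma \ref{lem:taylor}
and steps (1) and (2) follow as before. Step (3) does need the full bound.
For a single edge with input $1$, target $0$, and logistic $g$, the error
$g(v)^2/2$ has no stationary point to which the weight could converge.
\end{remark}

\section{Conclusion}

The adaptive momentum of \cite{aks} amounts to a choice among three learning
rates for each weight. Once this is seen, convergence follows from one Taylor
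estimate, and neither depth nor skip connections affect anything but the
constant $C$. As in \cite{aks}, boundedness of weights is a hypothesis on the
trajectory, and $C$ depends on the bound. We have not addressed when that
hypothesis holds.

\end{document}
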